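# DIMENSION-FREE CONDITIONING AND NEARLY LINEAR COMPLEXITY FOR $l_1$-OPTIMIZATION WITH SUBSAMPLED COSINE TRANSFORMS AND RANDOM DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard local theory of semismooth Newton methods for $l_1$-regularized least squares requires the columns that are active at the solution to be linearly independent. In common large-scale test problems, a fixed fraction of the rows of a cosine or Hadamard transform is sampled at random, and the size of the active set is proportional to the dimension $n$. Restricted isometry arguments do not reach this regime. We prove that the condition nevertheless holds with high probability, with a constant independent of $n$. We assume i.i.d. symmetric bounded signal entries, Gaussian noise of fixed positive variance, and a fixed sampling ratio and regularization parameter. No sparsity is required. It follows that the solution is unique and that the shrinkage iteration started at zero reaches distance $\varepsilon$ from it in $O(\log^3 n+\log(1/\varepsilon))$ steps. After $O(\log^3 n)$ of these steps, one semismooth Newton step returns the exact solution. The main tool is a lower bound for the smallest singular value of column sets that are selected by a Lipschitz function of a Gaussian vector.

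**Key words.** $l_1$ optimization, semismooth Newton method, shrinkage, second order condition, partial cosine transform, average-case complexity

**AMS subject classifications.** 90C25, 90C06, 49M15, 60B20, 94A12

## 1. Introduction

This paper is concerned with the problem

$$\min_{x\in\mathbb R^n}\ \phi(x):=\tfrac12\|Ax-b\|^2+\mu\|x\|_1, \tag{1.1}$$

where $\mu>0$, the matrix $A$ consists of $m\approx\delta n$ rows of a fast orthogonal transform, and $b$ is a noisy measurement of a random signal. Let $x^*$ be a solution, let $g(x):=A^T(Ax-b)$, and put $\mathcal A_*:=\{i:|g_i(x^*)|=\mu\}$. The local behavior of many algorithms for (1.1) is governed by the number

$$\lambda_{\min}(A_{\mathcal A_*}^TA_{\mathcal A_*}). \tag{1.2}$$

Milzarek and Ulbrich [18] combine semismooth Newton steps, see also [14], with shrinkage steps and a multidimensional filter. Their transition to fast local convergence assumes that (1.2) is positive. The size of (1.2) then controls the inverses of the Newton matrices, the cost of the conjugate gradient method, and the asymptotic rate of shrinkage [16].

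The experiments in [18] follow the test framework of [7]. They use $n=512^2$ unknowns, $m=n/8$ random cosine measurements, a signal with random support and signs, and Gaussian noise. The solutions reported in [18, Table 5.6] have about $0.7m$ nonzero entries. Even so, high accuracy is reached with a few hundred to about a thousand applications of $A$ and $A^T$. We ask whether (1.2) is positive for problems of this type, and whether such small operation counts persist as $n\to\infty$.

Fast global rates are known under restricted isometry or restricted strong convexity conditions [1, 26]. These conditions concern all column sets of a given size, and for fast transforms they can fail at every size proportional to $n$. Consider, for instance, a random fraction $\delta<1$ of the rows of a Walsh–Hadamard matrix. With high probability the sample misses a whole coset of a subgroup of size about $c\log n$. Then $A$ has a null vector with only $O(n/\log n)$ nonzero entries; compare [4]. The same example rules out the union bound over all column sets that is available for Gaussian matrices [5, 9].

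Column sets drawn at random, independently of the matrix, are better understood [2, 22, 23]. Recent preprints also establish noiseless recovery by basis pursuit at proportional sparsity [11, 28], where the relevant support is the prescribed support of the signal. In contrast, $\mathcal A_*$ is produced by the optimization, and its coordinates are coupled through $A$ itself.

Finally, Dudeja, Sen and Lu [12] and Wang, Zhong and Fan [25] prove universality results for structured matrices. They describe empirical distributions after a fixed number of iterations, and [12] also treats the minimizer under strong convexity. Such statements do not exclude a single small eigenvalue. As far as we know, neither a dimension-free bound for (1.2) nor a nearly linear complexity bound for solving (1.1) to high accuracy was available in this setting.

### 1.1. Overview of the results

We assume that $A$ has orthonormal rows, is incoherent, and is well conditioned on sets of $n/\log^q n$ columns. Randomly subsampled cosine and Hadamard transforms have these properties with probability tending to one. The signal entries are i.i.d., symmetric and bounded, and the noise is Gaussian with positive variance. The signal law, the noise level, $\delta\in(0,1)$ and $\mu>0$ are arbitrary but fixed. For every $r>0$ and all large $n$, the following statements hold with probability at least $1-n^{-r}$ over the data.

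- The solution is unique, and (1.2) is bounded below independently of $n$. The Newton matrices have uniformly bounded inverses on a ball whose radius is independent of $n$ (Theorem 5.1).
- Shrinkage started at zero reaches distance $\varepsilon$ in $O(\log^3n+\log(1/\varepsilon))$ steps. After $O(\log^3 n)$ steps, one Newton step gives $x^*$ exactly (Theorem 5.2).
- A safeguarded Newton method terminates at $x^*$ after $O(\log^4n)$ iterations, from every starting point with $\|x^0\|_\infty\le\log^3 n$ (Theorem 5.3).

The proofs rest on Theorem 3.5, which does not refer to optimization. It concerns column sets obtained by thresholding a Lipschitz function of a Gaussian vector. If almost every index is nearly selected with probability at most $\alpha<\delta$, then the selected columns are uniformly well conditioned. No independence between the indices is needed. The restriction $\alpha<\delta$ is the natural one, since more than $m$ columns are always dependent.

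The constants are not explicit and may depend badly on the dynamic range of the signal. We also do not analyze the filter acceptance rule or the continuation scheme of [18].

### 1.2. Organization and notation

Section 2 contains the optimality conditions and the assumptions. Section 3 proves the conditioning theorem, and section 4 verifies its hypothesis for (1.1). Section 5 derives the convergence results. Two one-dimensional computations are deferred to the appendix.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{S_p}$ for Schatten norms, and $\circ$ for the entrywise product. The unit vectors are $e_k$, and $I_{\mathcal K}$ is the coordinate projector onto an index set $\mathcal K$. The standard normal distribution function is $\Phi$. Constants $c,C>0$ do not depend on $n$ and may change from line to line. Throughout, $n$ is sufficiently large. For random variables $Z_1,\dots,Z_n$ we set

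$$[Z_k]_p:=\Big(\frac1n\sum_{k=1}^n\|Z_k\|_{L^p}^2\Big)^{1/2}.$$

Let $G$ be a standard Gaussian vector, and let $G^\rho:=\rho G+\sqrt{1-\rho^2}\,G'$ with an independent copy $G'$. For Lipschitz functions $X,Y$ of $G$ and $p\ge2$, we use the standard relations [10, 19]

$$\operatorname{Cov}(X,Y)=\int_0^1\mathbb E\langle\nabla X(G^\rho),\nabla Y(G)\rangle\,d\rho, \tag{1.3}$$

$$\|X-\mathbb EX\|_{L^p}\le C\sqrt p\,\big\|\,\|\nabla X\|\,\big\|_{L^p}. \tag{1.4}$$

## 2. Optimality Conditions and Data Model

Let $\mathcal P_{[-\theta,\theta]}$ be the componentwise projection onto $[-\theta,\theta]$, and let $S_\theta(u):=u-\mathcal P_{[-\theta,\theta]}(u)$ be the shrinkage operator. We fix $\tau\in(0,1]$ and put $P:=A^TA$. A point $x^*$ solves (1.1) exactly when

$$v^*:=-g(x^*)\in\mu\,\partial\|x^*\|_1 .$$

Equivalently, $x^*$ is a zero of

$$F_\tau(x):=g(x)-\mathcal P_{[-\mu,\mu]}\big(g(x)-x/\tau\big).$$

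As in [18], let $\mathcal A(x):=\{i:|g_i(x)-x_i/\tau|>\mu\}$. The generalized derivative $M(x)$ has the rows $e_i^TP$ for $i\in\mathcal A(x)$ and $e_i^T/\tau$ otherwise. If it is invertible, the *Newton point* of $x$ is $x-M(x)^{-1}F_\tau(x)$.

**Assumption.** The matrix $A\in\mathbb R^{m\times n}$ is deterministic, and there are fixed numbers $\delta,\kappa\in(0,1)$ and $q>0$ such that:

- **(A1)** $AA^T=I$, and all entries of $P-\delta I$ have modulus at most $n^{-\kappa}$.
- **(A2)** $\|Ah\|\ge\kappa\|h\|$ whenever $h$ has at most $n/\log^qn$ nonzero entries.

**Assumption.**

- **(B)** $b=A\bar x+w$. The entries of $\bar x$ are i.i.d. with a fixed symmetric, compactly supported law $\nu$. The noise $w\sim N(0,\sigma^2I)$ is independent of $\bar x$. The numbers $\sigma>0$ and $\mu>0$ are fixed.

**Lemma 2.1.** *Let $U\in\mathbb R^{n\times n}$ be orthogonal with $|U_{ij}|\le C/\sqrt n$, and let $A$ consist of a uniformly random set of $\lfloor\delta n\rfloor$ rows of $U$. With probability tending to one, (A1) and (A2) hold with $\kappa=\min\{1/3,\sqrt\delta/2\}$ and $q=5$.*

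*Proof.* Each entry of $P$ is a sum of $m$ terms of size $O(1/n)$, sampled without replacement, and $\mathbb EP=(m/n)I$. Hoeffding's inequality and a union bound give (A1).

For (A2), form $A_0$ by keeping each row of $U$ independently with probability $\delta/2$. By the estimate of Rudelson and Vershynin [21, section 3], if $s=o(n/\log^4n)$, then the supremum of $|\frac2\delta\|A_0h\|^2-1|$ over all $s$-sparse unit vectors tends to zero in expectation. With probability tending to one, $A_0$ has at most $m$ rows. We can therefore couple the two samples so that $A$ contains the rows of $A_0$ with probability tending to one. ∎

**Lemma 2.2.** *Let (A1) and (B) hold. There is a smooth odd function $\zeta:\mathbb R\to\mathbb R$, with bounded first and second derivatives, such that $b$ has the law of $A\omega$, where*

$$\omega_k=\zeta(\xi_k),\qquad \xi\sim N(0,I_n).$$

*For $b=A\omega$, the vector $v^*$ is the Euclidean projection of $\omega$ onto $\mathcal V:=\operatorname{range}(P)\cap[-\mu,\mu]^n$. In particular, it is a Lipschitz function of $\xi$ with constant $\sup|\zeta'|$.*

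*Proof.* Since $AA^T=I$, the noise has the law of $Aw'$ with $w'\sim N(0,\sigma^2I_n)$. The entries of $\bar x+w'$ are i.i.d. with law $\nu*N(0,\sigma^2)$. The function $\zeta$ for this law is constructed in Appendix A.1.

We have $v^*=P(\omega-x^*)\in\mathcal V$ and $\langle x^*,v^*\rangle=\mu\|x^*\|_1$. Hence $\langle\omega-v^*,v-v^*\rangle=\langle x^*,v-v^*\rangle\le0$ for every $v\in\mathcal V$. ∎

From now on we take $b=A\omega$.

**Remark 2.3.** In [7, 18] the number of nonzero signal entries is prescribed. If this number is $\lfloor\pi n\rfloor$ with fixed $\pi\in(0,1)$, the model arises from (B) by conditioning on an event of probability at least $c/\sqrt n$. Our failure probabilities are $n^{-r}$ with arbitrary $r$, so the results of section 5 carry over.

## 3. Conditioning of Data-Dependent Column Sets

In this section, (A1) and (A2) hold and $G$ is a standard Gaussian vector of any dimension. We first show that the eigenvectors belonging to small eigenvalues are spread over many coordinates. Gaussian integration by parts then shows that no such eigenvectors exist.

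### 3.1. Alternating products

Since $P$ is a projector, we have

$$\Psi:=\frac{\delta I-P}{\sqrt{\delta(1-\delta)}},\qquad\Psi^2=I+c_\delta\Psi,\qquad c_\delta:=\frac{2\delta-1}{\sqrt{\delta(1-\delta)}}. \tag{3.1}$$

A *letter of size* $\Lambda\ge1$ is a random diagonal matrix $X=X(G)$ with

$$\|X\|\le\Lambda,\qquad\|X(G)-X(G')\|_F\le\Lambda\|G-G'\|.$$

A *word of length* $\ell\ge0$ is a product $W=\Psi X_1\Psi\cdots X_\ell\Psi$. Its letters may depend on each other in any way.

**Lemma 3.1.** *Let $W$ be a word of length $\ell$ whose letters have size $\Lambda$ and expectation zero. Let $p\ge\log n$, and let $\mathcal B$ be a deterministic index set. With $\varepsilon_\ell:=(C\Lambda\sqrt p)^{\ell+1}n^{-\kappa}$ and $C=C(\delta)$,*

$$\big[\|We_k\|_\infty\big]_p\le\varepsilon_\ell,\qquad\big[\|I_{\mathcal B}We_k\|\big]_p\le\sup_G\|W\|\,\sqrt{|\mathcal B|/n}+\varepsilon_\ell .$$

*Proof.* By scaling, we may assume $\Lambda=1$ and replace $\Psi$ by $\delta I-P$. All words then have norm at most one. Let $y_\ell$ be the supremum of $[\|We_k\|_\infty]_p$ over all such words of length $\ell$. By (A1), $y_0\le n^{-\kappa}$.

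We start with the fluctuations. Split $W=W_i'X_iW_i''$ at its $i$th letter. The derivative $\partial$ in any unit direction satisfies

$$\|\partial We_k\|\le\sum_{i=1}^\ell\|\partial X_i\|_F\|W_i''e_k\|_\infty\le\sum_{i=1}^\ell\|W_i''e_k\|_\infty. \tag{3.2}$$

Apply (1.4) to each entry of $We_k$. Taking the maximum over the entries costs a factor $n^{1/p}\le e$, so

$$\big[\|(W-\mathbb EW)e_k\|_\infty\big]_p\le C\sqrt p\sum_{j<\ell}y_j.$$

Next we estimate the mean. Write $W=\Psi X_1V$, and split $V=V_i'X_iV_i''$ for $2\le i\le\ell$. Since $\mathbb EX_1=0$, applying (1.3) entrywise gives

$$\mathbb E[X_1V]=\sum_{i=2}^\ell\int_0^1\mathbb E\big[(V_i'\circ H_i)V_i''\big]\,d\rho,\qquad(H_i)_{kl}:=\big\langle\nabla(X_1)_{kk}(G^\rho),\nabla(X_i)_{ll}(G)\big\rangle .$$

The matrix $H_i$ is a product of two Jacobians of norm at most one. Its columns therefore have norm at most one, and

$$\|V_i'\circ H_i\|_F^2\le\sum_l\|V_i'e_l\|_\infty^2.$$

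It follows that $[\|\mathbb EWe_k\|_\infty]_p\le n^{-1/2}\|\mathbb EW\|_F\le\sum_{j<\ell}y_j$. Altogether $y_\ell\le C\sqrt p\sum_{j<\ell}y_j$, and the first claim follows by induction.

For the second claim, note that

$$\sum_k\big(\mathbb E\|I_{\mathcal B}We_k\|\big)^2\le\mathbb E\|I_{\mathcal B}W\|_F^2\le|\mathcal B|\sup_G\|W\|^2.$$

The fluctuation of $\|I_{\mathcal B}We_k\|$ is bounded by (1.4), (3.2) and the first claim. ∎

The following variant will be used in section 4. We say that a letter $X$ has *mean $\beta$ up to $\Delta$* if $\|\mathbb EX-\beta I\|_F\le\Delta\sqrt n$.

**Lemma 3.2.** *Let $W=\Psi X_\ell\Psi\cdots X_1\Psi$ and $W'=\Psi X'_{\ell'}\Psi\cdots X'_1\Psi$, and let $Y$ be a further letter. Suppose that all letters have size $\Lambda$. Suppose also that, up to $\Delta$, all $X_i$ and $X_i'$ have mean $0$, $Y$ has mean $\beta_0$, and $X_iX_i'$ has mean $\beta_i$ for $1\le i\le\min\{\ell,\ell'\}$, where all $|\beta_i|\le\Lambda^2$. Then*

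$$[W_{kk}]_2+\big[(WYW'^T)_{kk}-\mathbf 1_{\ell=\ell'}\,\beta_0\beta_1\cdots\beta_\ell\big]_2\le(\Lambda\log n)^{C(\ell+\ell'+1)}(n^{-\kappa}+\Delta).$$

*Proof.* Replacing one letter $X_i$ by $X_i-\mathbb EX_i$ changes a word of length $\ell$ by at most $(C\Lambda)^{\ell+1}\Delta\sqrt n$ in Frobenius norm. After all letters are replaced, Lemma 3.1 applies. This proves the bound for $[W_{kk}]_2$, and the same bound holds for every word whose letters have mean $0$ up to $\Delta$.

In the middle of $WYW'^T$ we substitute

$$\Psi Y\Psi=\Psi(Y-\beta_0I)\Psi+\beta_0c_\delta\Psi+\beta_0I.$$

The first two terms produce words of the kind just treated. For the third term there are three cases. If $\ell=\ell'=0$, it is $\beta_0I$. If exactly one of $\ell,\ell'$ is zero, it gives a word multiplied by a letter, and the diagonal is again small. Otherwise, it gives $\beta_0$ times an expression of the original form, with lengths $\ell-1,\ell'-1$ and middle letter $X_1X_1'$.

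We repeat this step at most $\min\{\ell,\ell'\}+1$ times. Every middle letter has size at most $2\Lambda^2$, so the errors add up to the stated bound. ∎

### 3.2. Delocalization of the low spectrum

We now specify the column sets.

**Assumption.**

- **(C)** The map $G\mapsto y(G)\in\mathbb R^n$ is Lipschitz with a fixed constant $\Lambda\ge1$. For a fixed $\alpha\in(0,\delta)$, we have $\mathbb P(y_k>-1)\le\alpha$ for all $k$ outside a deterministic set $\mathcal B$ with $|\mathcal B|\le n/\log^{q'}n$.

The exponent $q'$ is determined in Lemma 3.3. The selected set is $\mathcal A:=\{k:y_k\ge0\}$.

Our first step makes all marginal laws equal. Append independent standard normal variables $G_1'',\dots,G_n''$ to $G$. The variable $y_k+\Phi(G_k'')$ has a $1$-Lipschitz distribution function $F_k$, and

$$U_k:=F_k\big(y_k+\Phi(G_k'')\big)$$

is uniform on $[0,1]$. The vector $U$ is Lipschitz with constant $\Lambda+1$. For $k\in\mathcal A\setminus\mathcal B$ we have $U_k\ge F_k(0)\ge1-\alpha$.

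Put $\alpha':=(\alpha+\delta)/2$. Let $\chi$ be equal to $1$ on $[0,1-\alpha']$, equal to $0$ on $[1-\alpha,1]$, and affine in between. Define

$$\hat D:=\operatorname{diag}\big(\chi(U_k)^2\big),\qquad D:=I_{\mathcal B^c}\hat D,\qquad R:=D^{1/2},\qquad N:=P+D.$$

The matrices $\hat D$, $D$ and $R$ are letters of bounded size. Moreover,

$$0\preceq N\preceq P+I_{\mathcal A^c}\preceq2I,\qquad\mathbb ED_{kk}\ge1-\delta\quad(k\notin\mathcal B). \tag{3.3}$$

Define $c_0>0$ by $2c_0:=1-\sqrt{\alpha'\delta}-\sqrt{(1-\alpha')(1-\delta)}$. Let $\Pi$ be the spectral projector of $N$ for the interval $[0,c_0)$.

**Lemma 3.3.** *There is $q'=q'(\delta,\alpha,q)$ such that the following hol ds under (C). For every $r>0$ there is a deterministic set $\mathcal K\subset\mathcal B^c$ with $|\mathcal K^c|\le n/\log^qn$ and*

$$\mathbb P\Big(\max_{k\in\mathcal K}\|\Pi e_k\|>\log^{-2}n\Big)\le n^{-r}.$$

*Proof.* Put $Q:=I-N/2$ and $\hat Q:=I-(P+\hat D)/2$. Let $L=O(\log\log n)$ be the least integer with

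$$\Big(\frac{1-c_0}{1-c_0/2}\Big)^L\le\tfrac12\log^{-4}n .$$

*Step 1: Expansion into words.* The moments $m_i:=\mathbb E\hat D_{kk}^i$ do not depend on $k$. Consider terms of the forms $\hat D^i$ and $\hat D^iW\hat D^{i'}$, where $W$ is a word with letters $\hat D^j-m_jI$. Left multiplication by $\hat D$ preserves these forms, and $\Psi\hat D^i$ has the second form. For $W=\Psi W_1$, (3.1) gives

$$\Psi\hat D^iW=\Psi(\hat D^i-m_iI)W+m_i(W_1+c_\delta W).$$

Here $W_1$ is either $I$ or $(\hat D^j-m_jI)W_2$ with a shorter word $W_2$. Since $\hat Q$ is a linear combination of $I$, $\Psi$ and $\hat D$, induction yields

$$\hat Q^j=\pi_j(\hat D)+\sum_l c_l\,\hat D^{i_l}W_l\hat D^{i'_l},\qquad\sum_l|c_l|\le C(\delta)^j. \tag{3.4}$$

In this formula $\pi_j$ is a polynomial, and all lengths and exponents are at most $j$. For $j\le L$, the letters have expectation zero, norm at most one, and size $O(L)$.

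*Step 2: The diagonal term.* In a tracial von Neumann algebra, take a projection $\mathsf p$ of trace $\delta$ and a self-adjoint element $\mathsf d$ that is free from $\mathsf p$ and has the law of $\hat D_{kk}$. The computation in step 1 used only (3.1) and the numbers $m_i$. Hence (3.4) also holds for $(\mathsf p,\mathsf d)$, with the same $\pi_j$.

By freeness, the product of any of the words with a polynomial in $\mathsf d$ has trace zero. Thus $\pi_L(\mathsf d)$ is the conditional expectation of $(1-(\mathsf p+\mathsf d)/2)^L$ onto the algebra generated by $\mathsf d$.

The projection $\mathsf e:=\mathbf 1_{\{\mathsf d<1\}}$ has trace $\alpha'$, and $\mathsf d\ge1-\mathsf e$. The product of two free projections with traces $t_1+t_2\le1$ has norm $\sqrt{t_1(1-t_2)}+\sqrt{t_2(1-t_1)}$; see [24]. This gives $\|\mathsf e(1-\mathsf p)\|=1-2c_0$. Any two projections satisfy $\|\mathsf e+\mathsf e'\|\le1+\|\mathsf e\mathsf e'\|$, so

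$$\mathsf p+\mathsf d\ge2-\big(\mathsf e+(1-\mathsf p)\big)\ge2c_0 .$$

Consequently, $\pi_L(\hat D_{kk})\le(1-c_0)^L$ almost surely.

*Step 3: The remainder.* The difference $Q-\hat Q=I_{\mathcal B}\hat D/2$ is supported on $\mathcal B$. Telescoping gives

$$\|(Q^L-\hat Q^L)e_k\|\le\sum_{j<L}\|I_{\mathcal B}\hat Q^je_k\|.$$

For $k\notin\mathcal B$, the diagonal terms of (3.4) do not contribute to this sum. For such $k$ we obtain

$$(Q^L)_{kk}\le(1-c_0)^L+Z_k,$$

where $Z_k$ is a nonnegative combination of quantities $|W_{kk}|$ and $\|I_{\mathcal B}We_k\|$ with total weight at most $C(\delta)^L$.

Take $p=(r+1)\log n$. Then $(CL\sqrt p)^{L+1}=n^{o(1)}$, and Lemma 3.1 shows

$$[Z_k]_p^2\le C(\delta)^L\big(|\mathcal B|/n+n^{-\kappa}\big).$$

Let $\mathcal K$ consist of all $k\notin\mathcal B$ with $\|Z_k\|_{L^p}\le2^{-L}\log^{-4}n/(2e)$. Then

$$|\mathcal K^c|\le C(\delta)^L\log^8n\,\big(|\mathcal B|+n^{1-\kappa}\big).$$

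The factor $C(\delta)^L$ is bounded by a power of $\log n$ that depends only on $\delta$ and $\alpha$. A suitable $q'$ therefore gives $|\mathcal K^c|\le n/\log^qn$.

By Markov's inequality, with probability at least $1-ne^{-p}=1-n^{-r}$ we have $2^LZ_k\le\frac12\log^{-4}n$ for all $k\in\mathcal K$. Since $Q^L\succeq(1-c_0/2)^L\Pi$, this implies $\|\Pi e_k\|^2=\Pi_{kk}\le\log^{-4}n$. ∎

### 3.3. Exclusion of small eigenvalues

Lemma 3.3 still allows $N$ to be singular. To exclude this, we integrate by parts in the diagonal of $e^{-\beta N}$. The use of Gaussian calculus and Schatten norm inequalities to remove outlying eigenvalues is in the spirit of [3, 15].

**Lemma 3.4.** *Suppose that all rows of $B$ have norm at most $\varepsilon$. Then, for all $H,Z$ and $2\le p\le\infty$,*

$$\|H\circ(BZ)\|_{S_p}\le\varepsilon\|H\|\,\|Z\|_{S_p}.$$

*Proof.* For $p=2$, use $|(BZ)_{kl}|\le\varepsilon\|Ze_l\|$ and $\|He_l\|\le\|H\|$. For $p=\infty$ and unit vectors $u,v$, the Cauchy–Schwarz inequality gives

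$$\Big|\sum_{k,l}u_kH_{kl}(BZ)_{kl}v_l\Big|^2\le\sum_{k,l}|u_k(BZ)_{kl}|^2\sum_{k,l}|H_{kl}v_l|^2\le\varepsilon^2\|Z\|^2\|H\|^2 .$$

Both estimates hold for complex $Z$. The claim follows by complex interpolation between Schatten classes. ∎

**Theorem 3.5.** *Let (A1), (A2) and (C) hold, with $q'$ from Lemma 3.3. There is $c=c(\delta,\alpha,\kappa,\Lambda)>0$ such that, for every $r>0$ and all large $n$, with probability at least $1-n^{-r}$,*

$$\|Ah\|^2+\|h_{\mathcal A^c}\|^2\ge c\|h\|^2\qquad\text{for all }h\in\mathbb R^n .$$

*In particular, $\lambda_{\min}(A_{\mathcal A}^TA_{\mathcal A})\ge c$.*

*Proof.* By (3.3), it suffices to bound $\lambda_{\min}(N)$. Let $(\lambda_j,\psi_j)$, $1\le j\le n$, be orthonormal eigenpairs of $N$. Let $\lambda_0\le\min\{c_0/2,\kappa^2/4\}$ be a positive constant, to be fixed below, and put

$$\beta:=\frac{(4r+8)\log n}{\lambda_0},\qquad\mathcal Z:=\sum_{\lambda_j\le\lambda_0}e^{-\beta\lambda_j}.$$

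Thus $e^{-\beta\lambda_0/2}=n^{-2r-4}$. Take $\mathcal K$ from Lemma 3.3, applied with exponent $2r+4$. We estimate

$$\Gamma:=-\sum_{k\in\mathcal K}\operatorname{Cov}\big(D_{kk},(e^{-\beta N})_{kk}\big)$$

from both sides.

*Lower bound.* If $\lambda_j\le\lambda_0$, then $\|A\psi_j\|\le\kappa/2$. By (A2),

$$\kappa\big(1-\|I_{\mathcal K}\psi_j\|\big)\le\|AI_{\mathcal K^c}\psi_j\|\le\kappa/2+\|I_{\mathcal K}\psi_j\|.$$

Hence $\|I_{\mathcal K}\psi_j\|\ge\kappa/4$, and $\sum_{k\in\mathcal K}(e^{-\beta N})_{kk}\ge\kappa^2\mathcal Z/16$. On the other hand,

$$\operatorname{tr}(De^{-\beta N})\le\operatorname{tr}(Ne^{-\beta N})\le\lambda_0\mathcal Z+2n^{-2r-3}.$$

Together with (3.3), this gives

$$\Gamma\ge\Big(\frac{(1-\delta)\kappa^2}{16}-\lambda_0\Big)\mathbb E\mathcal Z-2n^{-2r-3}. \tag{3.5}$$

*Upper bound.* We use (1.3), the identity $\nabla D_{ll}=2R_{ll}\nabla R_{ll}$, and Duhamel's formula

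$$\partial e^{-\beta N}=-\int_0^\beta e^{-sN}(\partial D)e^{-(\beta-s)N}ds.$$

The diagonal of the integrand is unchanged under $s\mapsto\beta-s$. Therefore

$$\Gamma=4\int_0^1\!\!\int_0^{\beta/2}\mathbb E\Big\langle H\circ\big(I_{\mathcal K}e^{-sN}\big),\ e^{-(\beta-s)N}R\Big\rangle_F\,ds\,d\rho, \tag{3.6}$$

where $H_{kl}:=\langle\nabla D_{kk}(G^\rho),\nabla R_{ll}(G)\rangle$. As a product of two Jacobians, $H$ satisfies $\|H\|\le C(\delta,\alpha,\Lambda)$. In (3.6) we split $e^{-sN}=(I-\Pi)e^{-sN}+\Pi e^{-sN}$.

For the first part, Lemma 3.4 with $B=I_{\mathcal K}$ and $p=\infty$ gives

$$\big\|H\circ\big(I_{\mathcal K}(I-\Pi)e^{-sN}\big)\big\|\le Ce^{-c_0s}.$$

Since $\|R\psi_j\|^2=\psi_j^TD\psi_j\le\lambda_j$, we also have

$$\|e^{-(\beta-s)N}R\|_{S_1}\le\sum_j\sqrt{\lambda_j}\,e^{-(\beta-s)\lambda_j}\le\sqrt{\lambda_0}\,e^{c_0s/2}\mathcal Z+2n^{-2r-3}.$$

The first part therefore contributes at most $C\sqrt{\lambda_0}\,\mathbb E\mathcal Z+C\beta n^{-2r-3}$ to $\Gamma$.

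For the second part, apply Lemma 3.4 with $B=I_{\mathcal K}\Pi$ and $p=\beta/s\ge2$. Put $\varepsilon:=\max_{k\in\mathcal K}\|\Pi e_k\|$. By Hölder's inequality, the inner product is at most

$$C\varepsilon\,\|e^{-sN}\|_{S_{\beta/s}}\|e^{-(\beta-s)N}\|_{S_{\beta/(\beta-s)}}=C\varepsilon\operatorname{tr}e^{-\beta N}.$$

Outside the exceptional event of Lemma 3.3 we have $\varepsilon\le\log^{-2}n$. On that event we use $\varepsilon\operatorname{tr}e^{-\beta N}\le n$. Adding the two parts yields

$$\Gamma\le C\big(\sqrt{\lambda_0}+\beta\log^{-2}n\big)\mathbb E\mathcal Z+C\beta n^{-2r-3}, \tag{3.7}$$

where $C$ depends neither on $r$ nor on $\lambda_0$.

*Conclusion.* Fix $\lambda_0$ so small that $\lambda_0+C\sqrt{\lambda_0}\le(1-\delta)\kappa^2/32$. Since $\beta\log^{-2}n\to0$, the bounds (3.5) and (3.7) imply $\mathbb E\mathcal Z\le C\beta n^{-2r-3}$. Hence

$$\mathbb P\big(\lambda_{\min}(N)\le\lambda_0/4\big)\le e^{\beta\lambda_0/4}\,\mathbb E\mathcal Z\le C\beta n^{-r-1}\le n^{-r}.\qquad∎$$

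## 4. The Nearly Active Set

In this section, (A1), (A2) and (B) hold. By Lemma 2.2, the vector $v^*$ is a Lipschitz function of a Gaussian vector. To apply Theorem 3.5, we must bound the probability that $|v_k^*|$ is close to $\mu$, with at most $n/\log^{q'}n$ exceptional indices.

We approximate $v^*$ by an orthogonal, or vector, approximate message passing iteration [17, 20], which serves only as a proof device; compare [5, 13]. Its scalar convergence argument follows Bolthausen [8]. We need about $\log\log n$ steps and a quantitative error bound, so the fixed-step results of [12, 25] do not suffice. We derive the required estimate from Lemma 3.2.

### 4.1. An auxiliary fixed point iteration

Let $\xi_0,Z_0,Z_1$ be independent standard normal variables and $\omega_0:=\zeta(\xi_0)$. For $\epsilon,\varsigma\ge0$ and $\theta>0$, define

$$\eta(u):=\mathbb ES_\theta(u+\epsilon Z_1),\qquad a:=\mathbb E\eta'(\omega_0+\varsigma Z_0)=\mathbb P\big(|\omega_0+\varsigma Z_0+\epsilon Z_1|>\theta\big).$$

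The function $\eta$ is odd, $0\le\eta'\le1$, and $|\eta-S_\theta|\le\epsilon$. For $\epsilon>0$ we also have $|\eta''|\le C/\epsilon$ and $|\eta'''|\le C/\epsilon^2$. For real $z$ and $\xi$, put

$$f(z,\xi):=\frac{\sqrt{(1-\delta)/\delta}}{1-a}\,\big(\eta(\zeta(\xi)+z)-\zeta(\xi)-az\big).$$

**Lemma 4.1.** *There are constants $c_1,C>0$ with the following property. For every sufficiently small $\epsilon>0$, one can choose $\theta,\varsigma\in(0,C]$ such that $a\le\delta-c_1$,*

$$\hat\tau:=\frac\theta\mu=\frac{1-a}{\delta-a}, \tag{4.1}$$

*and, at the argument $(\varsigma Z_0,\xi_0)$,*

$$\mathbb Ef^2=\varsigma^2,\qquad\mathbb E\partial_zf=0,\qquad\mathbb E(\partial_zf)^2\le a/\delta. \tag{4.2}$$

*Proof.* See Appendix A.2. ∎

Fix a constant $C_1>0$, set

$$\epsilon:=\log^{-C_1}n,\qquad T:=\lceil C_1\log\log n\rceil,$$

and take the parameters of Lemma 4.1. With $f_0(z,\xi):=\varsigma\xi$ and $f_t:=f$ for $t\ge1$, define

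$$z^0:=0,\qquad z^{t+1}:=\Psi f_t(z^t,\xi). \tag{4.3}$$

Here $\xi\in\mathbb R^n$ is the Gaussian vector of Lemma 2.2, and $f_t$ acts componentwise. Each $z^t$ is an odd function of $\xi$ with Lipschitz constant $C^t$.

### 4.2. Gaussian approximation of the iterates

For $\rho\in[0,1]$, define $\Sigma_{0,t}(\rho)=\Sigma_{t,0}(\rho):=0$ and

$$\Sigma_{s+1,t+1}(\rho):=\mathbb E\big[f_s(Z,\xi_0)f_t(\tilde Z,\xi_0^\rho)\big].$$

Here $(Z,\tilde Z)$ is a centered Gaussian pair, independent of $(\xi_0,\xi_0^\rho)$, with covariance $\Sigma_{s,t}(\rho)$. Its variances are $\varsigma^2$, except that a component with time index $0$ vanishes. By (4.2) and oddness, induction gives

$$|\Sigma_{s,t}|\le\varsigma^2,\qquad\Sigma_{s,t}(0)=0,\qquad\Sigma_{t,t}(1)=\varsigma^2\quad(t\ge1).$$

Gaussian integration by parts shows, with the same arguments as above, that

$$\Sigma'_{s+1,t+1}=\mathbb E[\partial_\xi f_s\,\partial_\xi f_t]+\mathbb E[\partial_zf_s\,\partial_zf_t]\,\Sigma'_{s,t}. \tag{4.4}$$

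Call a $C^2$ function $\varphi(z,\tilde z,\xi,\tilde\xi)$ of polynomial growth a *test function* if all second partial derivatives involving $z$ or $\tilde z$ are bounded by one. Let $E_j$ be the supremum of

$$\Big[\mathbb E\varphi\big(z^s_k(\xi),z^t_k(\xi^\rho),\xi_k,\xi^\rho_k\big)-\mathbb E\varphi\big(Z,\tilde Z,\xi_0,\xi_0^\rho\big)\Big]_2$$

over all test functions, all $s,t\le j$, and all $\rho\in[0,1]$.

**Lemma 4.2.** *We have $E_{T+1}\le n^{-\kappa/2}$.*

*Proof.* Clearly $E_0=0$. We show that

$$E_{j+1}\le(\log n)^{CT}(n^{-\kappa}+E_j)\qquad(j\le T). \tag{4.5}$$

This suffices, because $(\log n)^{CT(T+1)}=n^{o(1)}$.

Let $X_t:=\operatorname{diag}\partial_zf_t(z^t,\xi)$ and $Y_t:=\operatorname{diag}\partial_\xi f_t(z^t,\xi)$. For $t\le T$, these are letters of size $C^T/\epsilon\le\log^Cn$. The Jacobian of $z^t$ is

$$J^t=\sum_{i=0}^{t-1}\big(\Psi X_{t-1}\Psi\cdots X_{i+1}\Psi\big)Y_i.$$

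Let a tilde denote evaluation at $\xi^\rho$. For $s,t\le j$, the entries of $X_s$, $X_s\tilde X_t$ and $Y_s\tilde Y_t$ are test functions multiplied by $C\epsilon^{-2}$. This uses the boundedness of $\zeta'$ and $\zeta''$. Up to $C\epsilon^{-2}E_j$, these letters therefore have the means

$$0,\qquad\mathbb E[\partial_zf_s\,\partial_zf_t],\qquad\mathbb E[\partial_\xi f_s\,\partial_\xi f_t],$$

respectively.

Now let $s,t\le j+1$, and apply Lemma 3.2 to every term of $J^s(\tilde J^t)^T$. Only pairs of words of equal length have a main term. The sum of these main terms is the expression for $\Sigma'_{s,t}(\rho)$ obtained by iterating (4.4). Hence, uniformly in $\rho$,

$$[J^s_{kk}]_2+\Big[\big(J^s(\xi)J^t(\xi^\rho)^T\big)_{kk}-\Sigma'_{s,t}(\rho)\Big]_2\le\Delta:=(\log n)^{CT}(n^{-\kappa}+E_j). \tag{4.6}$$

It remains to pass from Jacobians to distributions, which is an instance of Stein's method [10]. Regard $(V_1,V_2):=(z_k^s(\xi),z_k^t(\xi^\rho))$ as a function of the standard Gaussian vector $G=(\xi,\xi')$ that generates $\xi$ and $\xi^\rho$. By oddness, $\mathbb EV_i=0$.

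For $u\in[0,1]$, (4.6) shows that

$$\langle\nabla V_i(G^u),\nabla V_l(G)\rangle\ \approx\ \begin{cases}\Sigma'_{s,s}(u),&i=l=1,\\ \Sigma'_{t,t}(u),&i=l=2,\\ \rho\,\Sigma'_{s,t}(u\rho),&i\ne l,\end{cases}$$

with error at most $\Delta$ in $[\,\cdot\,]_2$. The integrals of the right-hand sides over $u$ form the covariance matrix $(C_{il})$ of $(Z,\tilde Z)$. Also by (4.6), the inner products of $\nabla V_i(G^u)$ with $\nabla\xi_k$ and $\nabla\xi_k^\rho$ are at most $\Delta$ in $[\,\cdot\,]_2$.

Take $(Z,\tilde Z)$ independent of $G$, and put

$$\varphi_k(\lambda):=\mathbb E\varphi\big(\sqrt\lambda\,(V_1,V_2)+\sqrt{1-\lambda}\,(Z,\tilde Z),\ \xi_k,\xi_k^\rho\big).$$

Then

$$\varphi_k'(\lambda)=\frac1{2\sqrt\lambda}\sum_{i=1}^2\mathbb E[V_i\,\partial_i\varphi]-\frac12\sum_{i,l=1}^2C_{il}\,\mathbb E\partial_i\partial_l\varphi .$$

Apply (1.3) to the first sum. Its main terms cancel the second sum, and the errors give $[\varphi_k'(\lambda)]_2\le C\Delta/\sqrt\lambda$. Integration over $\lambda\in(0,1)$ proves (4.5). ∎

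### 4.3. Transfer to the solution

**Theorem 4.3.** *There are $\alpha\in(0,\delta)$ and $\gamma>0$ such that, for every $q'>0$ and all large $n$,*

$$\mathbb P\big(|v_k^*|>\mu-2\gamma\big)\le\alpha$$

*holds for all but at most $n/\log^{q'}n$ indices $k$.*

*Proof.* *Step 1: The iterates settle.* Let $(Z,\tilde Z)$ be centered Gaussian with variances $\varsigma^2$ and correlation $\varrho$. Expand $f(\cdot,\xi_0)$ in Hermite polynomials and use $1-\varrho^j\le j(1-\varrho)$. With (4.2), this gives

$$\mathbb E\big(f(Z,\xi_0)-f(\tilde Z,\xi_0)\big)^2\le\mathbb E(\partial_zf)^2\ \mathbb E(Z-\tilde Z)^2\le\frac a\delta\,\mathbb E(Z-\tilde Z)^2 .$$

Thus $\varsigma^2-\Sigma_{T,T+1}(1)\le C(1-c_1/\delta)^T$. Lemma 4.2, applied to quadratic test functions with $\rho=1$, yields

$$\mathbb E\|z^T\|^2\le Cn,\qquad\mathbb E\|z^{T+1}-z^T\|^2\le Cn\big((1-c_1/\delta)^T+n^{-\kappa/2}\big). \tag{4.7}$$

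*Step 2: Approximate optimality.* Put $u:=\omega+z^T$. By (4.3),

$$z^{T+1}=\frac{(\delta I-P)(\eta(u)-\omega-az^T)}{(1-a)\delta}.$$

Using (4.1), and computing separately on the range and the kernel of $P$, we obtain

$$u-\eta(u)-\hat\tau P(\omega-\eta(u))=\big((1-a)I+\hat\tau aP\big)(z^T-z^{T+1}).$$

Let $x:=S_\theta(u)$ and $v:=(u-x)/\hat\tau$. Then $v\in\mu\,\partial\|x\|_1$ and

$$v=P(\omega-x)+d,\qquad\|d\|\le C\big(\|z^{T+1}-z^T\|+\epsilon\sqrt n\big).$$

For any solution $x^*$, monotonicity of the subdifferential gives $\|P(x-x^*)\|^2\le\langle d,x-x^*\rangle$. Hence

$$\|v-v^*\|^2\le2\|d\|^2+2\|d\|\,(\|x\|+\|x^*\|). \tag{4.8}$$

From $\phi(x^*)\le\phi(0)$ we get $\|Ax^*\|\le2\|\omega\|$ and $\|x^*\|_1\le\|\omega\|^2/(2\mu)$. Apply (A2) to the $s=\lfloor n/\log^qn\rfloor$ largest entries of $x^*$. The remaining entries have norm at most $\|x^*\|_1/\sqrt s$, so

$$\|x^*\|\le C\big(\|\omega\|+\|\omega\|^2/\sqrt s\big).$$

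The right-hand side has second moment at most $Cn\log^qn$. By (4.7), (4.8) and the Cauchy–Schwarz inequality, a sufficiently large $C_1=C_1(q')$ ensures

$$\mathbb E\|v-v^*\|^2\le n/\log^{q'+1}n. \tag{4.9}$$

*Step 3: The marginal probabilities.* Let $0<\gamma<\mu/4$. If $|v_k^*|>\mu-2\gamma$ and $|v_k-v_k^*|\le\gamma$, then $|u_k|>\theta-3\hat\tau\gamma$. Choose a smooth function between the indicators of $\{|u|>\theta-3\hat\tau\gamma\}$ and $\{|u|>\theta-4\hat\tau\gamma\}$, and apply Lemma 4.2 to it. The density of $\omega_0+\varsigma Z_0$ is at most $1/\sigma$. Therefore

$$\mathbb P\big(|v_k^*|>\mu-2\gamma\big)\le a+C(\gamma+\epsilon)+b_k+\gamma^{-2}\,\mathbb E(v_k-v_k^*)^2,$$

where $[b_k]_2\le C\gamma^{-2}n^{-\kappa/2}$ and $C$ does not depend on $q'$.

Fix $\gamma$ with $C\gamma\le c_1/4$, and put $\alpha:=\delta-c_1/2$. By (4.9), the sum of the last two terms exceeds $c_1/8$ for at most $n/\log^{q'}n$ indices. Since $a\le\delta-c_1$ and $\epsilon\to0$, the claim follows. ∎

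## 5. Convergence Analysis

In this section, constants may depend on $\delta,\kappa,q,\nu,\sigma,\mu$ and $\tau$.

### 5.1. The second order condition

**Theorem 5.1.** *Let (A1), (A2) and (B) hold. There are $\gamma,c>0$ such that, for every $r>0$ and all large $n$, the following statements hold with probability at least $1-n^{-r}$.*

*(i) Problem (1.1) has a unique solution $x^*$. The set $\mathcal A_\gamma:=\{i:|g_i(x^*)|\ge\mu-\gamma\}\supset\mathcal A_*$ satisfies*

$$\lambda_{\min}(A_{\mathcal A_\gamma}^TA_{\mathcal A_\gamma})\ge c.$$

*(ii) For all $x\in\mathbb R^n$,*

$$\phi(x)-\phi(x^*)\ge\frac{c\,\|x-x^*\|^2}{1+\min\{\|x\|_\infty,\|x-x^*\|_\infty\}}.$$

*(iii) If $\|x-x^*\|\le\tau\gamma$, then $\|M(x)^{-1}\|\le3/c$, and the reduced Newton matrix $P_{\mathcal A(x)\mathcal A(x)}$ has condition number at most $1/c$.*

*(iv) If $\|x-x^*\|\le n^{-r-3}$, then the Newton point of $x$ is $x^*$.*

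*Proof.* Take $\alpha$ and $\gamma$ from Theorem 4.3, and then $q'$ from Lemma 3.3. By Lemma 2.2, the vector with entries $y_k:=(|v_k^*|-\mu+\gamma)/\gamma$ satisfies (C). Its selected set is $\mathcal A_\gamma$. Write $\mathcal I:=\mathcal A_\gamma^c$. Theorem 3.5 shows that, with probability at least $1-n^{-r-1}$,

$$\|Ah\|^2+\|h_{\mathcal I}\|^2\ge c\|h\|^2\qquad\text{for all }h. \tag{5.1}$$

We may assume $c\le1$.

(i) All solutions have the same $v^*$, hence the same image under $A$, and they vanish on $\mathcal I$. Both assertions now follow from (5.1).

(ii) With $h=x-x^*$ we have

$$\phi(x)-\phi(x^*)=\tfrac12\|Ah\|^2+\sum_i\big(\mu|x_i|-v_i^*x_i\big)\ge\tfrac12\|Ah\|^2+\gamma\|h_{\mathcal I}\|_1.$$

Moreover, $h_{\mathcal I}=x_{\mathcal I}$ and $\|h_{\mathcal I}\|^2\le\|h_{\mathcal I}\|_\infty\|h_{\mathcal I}\|_1$. The claim follows from (5.1) after decreasing $c$.

(iii) The map $x\mapsto g(x)-x/\tau$ has Lipschitz constant $1/\tau$, so $\mathcal A(x)\subset\mathcal A_\gamma$. The eigenvalues of the reduced matrix therefore lie in $[c,1]$. Block substitution gives $\|M(x)^{-1}\|\le\tau+(1+\tau)/c\le3/c$.

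(iv) We first show, for each $i$ and $0<\varepsilon<\gamma$, that

$$\mathbb P\big(\text{(5.1) holds and }|x_i^*|+\mu-|v_i^*|\le\varepsilon\big)\le C\varepsilon. \tag{5.2}$$

Fix all $\omega_j$ with $j\ne i$, and vary $t=\omega_i$. The density of $\omega_i$ is at most $1/\sigma$. It thus suffices to bound the Lebesgue measure of the set of $t$ for which the event in (5.2) occurs.

*Case 1: $v_i^*=\mu$ and $0\le x_i^*\le\varepsilon$.* Suppose this occurs, together with (5.1), at $t<t'$. Then $x^*(t)+(t'-t)e_i$ solves the problem at $t'$. By uniqueness, $t'-t\le\varepsilon$. The case $v_i^*=-\mu$ is symmetric.

*Case 2: $\mu-\varepsilon\le|v_i^*|<\mu$.* By Lemma 2.2, the function $v^*(t)$ is piecewise affine, and $v_i^*(t)$ is nondecreasing. Outside finitely many values of $t$, the set $\mathcal A_*$ and the signs of $v^*$ on it are locally constant. There $v^*$ is the projection of $\omega$ onto a fixed affine space parallel to $\{v\in\operatorname{range}(P):v_{\mathcal A_*}=0\}$. Hence

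$$\frac{dv_i^*}{dt}=\operatorname{dist}\big(Ae_i,\operatorname{range}(A_{\mathcal A_*})\big)^2 .$$

Since $i\in\mathcal A_\gamma\setminus\mathcal A_*$, this derivative is at least $c$ whenever (5.1) holds. By monotonicity, the corresponding set of $t$ has measure at most $2\varepsilon/c$.

This proves (5.2). Take $\varepsilon=n^{-r-2}$ and sum over $i$. With probability at least $1-Cn^{-r-1}$, (5.1) holds and every entry of $g(x^*)-x^*/\tau$ has distance at least $n^{-r-2}$ from $\pm\mu$. If $\|x-x^*\|\le n^{-r-3}$, then $x$ and $x^*$ lie in the same affine piece of $F_\tau$. Consequently $F_\tau(x)=M(x)(x-x^*)$, and (iii) completes the proof. ∎

### 5.2. Global complexity

We first consider the unmodified shrinkage iteration.

**Algorithm 1: Shrinkage Iteration**

0. Set $x^0:=0$.
1. For $t=0,1,2,\dots$, set $x^{t+1}:=S_{\tau\mu}(x^t-\tau g(x^t))$.

Since $\tau\|P\|\le1$, a shrinkage step from $y$ to $y^+$ satisfies the standard inequality [6, Lemma 2.3]

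$$\phi(y^+)\le\phi(z)+\frac{\|y-z\|^2-\|y^+-z\|^2}{2\tau}\qquad\text{for all }z. \tag{5.3}$$

If the step is followed by projection onto a box $[-K,K]^n$, it is the proximal gradient step of the box-constrained problem. Then (5.3) holds for all $z$ in the box.

**Theorem 5.2.** *Let (A1), (A2) and (B) hold. For every $r>0$ there is $C$ such that, for all large $n$ and with probability at least $1-n^{-r}$, Algorithm 1 has the following properties.*

*(i) $\|x^t-x^*\|\le\varepsilon$ for all $\varepsilon\in(0,1]$ and all $t\ge C(\log^3n+\log(1/\varepsilon))$.*

*(ii) For all $t\ge C\log^3n$, the Newton point of $x^t$ is $x^*$.*

*Proof.* We work on the event of Theorem 5.1 with exponent $r+1$. Let $\Delta x^t$ be the difference of the iterates for two data vectors with difference $\Delta\omega$. Shrinkage is nonexpansive, so

$$\|\Delta x^{t+1}\|^2\le\|(I-P)\Delta x^t\|^2+\|(1-\tau)P\Delta x^t+\tau P\Delta\omega\|^2\le\|\Delta x^t\|^2+\|\Delta\omega\|^2.$$

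Thus $x^t$ is a Lipschitz function of $\xi$ with constant $C\sqrt t$. It is odd, so its mean is zero. By Gaussian concentration and a union bound, with probability at least $1-n^{-r-1}$,

$$\|x^t\|_\infty\le C\sqrt{t\log n}\quad(t\le n),\qquad\|\omega\|^2\le Cn. \tag{5.4}$$

In particular, $\|x^*\|\le\|x^*\|_1\le Cn$.

Combining (5.3) for $z=x^*$ with Theorem 5.1(ii), we get

$$\Big(1+\frac{2\tau c}{1+\min\{\|x^{t}\|_\infty,\|x^{t}-x^*\|\}}\Big)\|x^{t}-x^*\|^2\le\|x^{t-1}-x^*\|^2. \tag{5.5}$$

With (5.4), this yields

$$\|x^t-x^*\|\le Cn\exp\big(-c\sqrt{t/\log n}\big)\qquad(t\le n).$$

Hence $\|x^{t_0}-x^*\|\le1$ for some $t_0\le C\log^3n$. The distances are nonincreasing, so from $t_0$ on the factor in (5.5) is at least $1+\tau c$. This proves (i). Part (ii) follows from (i) and Theorem 5.1(iv). ∎

For a fast transform, part (i) amounts to $O\big(n\log n\,(\log^3n+\log(1/\varepsilon))\big)$ arithmetic operations. Part (ii) refers to an exact solution of the Newton system. By Theorem 5.1(iii), conjugate gradients solve this system to relative accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ transforms.

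Newton steps can also be attempted from the beginning.

**Algorithm 2: Safeguarded Semismooth Newton Method**

0. Set $K:=\log^3n$, choose $x^0\in[-K,K]^n$, and set $t:=0$.
1. If the Newton point of $x^t$ exists, lies in $[-K,K]^n$, and does not increase $\phi$, call it $y^t$. Otherwise set $y^t:=x^t$.
2. Set $x^{t+1}:=\mathcal P_{[-K,K]}\big(S_{\tau\mu}(y^t-\tau g(y^t))\big)$, increment $t$, and go to step 1.

**Theorem 5.3.** *Let (A1), (A2) and (B) hold. For every $r>0$ there is $C$ such that, for all large $n$ and with probability at least $1-n^{-r}$, Algorithm 2 satisfies $x^t=x^*$ for all $t\ge C\log^4n$ and all $x^0\in[-K,K]^n$.*

*Proof.* On the event of the previous proof,

$$\|x^*\|_\infty\le1+C\sqrt{t_0\log n}\le C\log^2n\le K.$$

Apply (5.3) with $z=y^t+s(x^*-y^t)$ and $s=\tau c/(1+K)$. Convexity and Theorem 5.1(ii) give

$$\phi(x^{t+1})-\phi(x^*)\le\Big(1-s+\frac{s^2(1+K)}{2\tau c}\Big)\big(\phi(y^t)-\phi(x^*)\big)\le\Big(1-\frac s2\Big)\big(\phi(x^t)-\phi(x^*)\big).$$

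We have $\phi(x^0)\le n^2$. By Theorem 5.1(ii), the iterates therefore enter the ball of Theorem 5.1(iv) after $O(K\log n)$ iterations. There the Newton point is $x^*$. It is accepted in step 1 and left unchanged by step 2. ∎

## 6. Conclusions

For randomly subsampled cosine and Hadamard transforms, with i.i.d. symmetric bounded signals, Gaussian noise and fixed parameters, the second order condition of [18] holds with high probability and with a dimension-free constant. This is so although such matrices can have dependent column sets far smaller than the active set. As a consequence, shrinkage solves these problems to high accuracy in nearly linear time, and one well-conditioned Newton system then gives the exact solution. Theorem 3.5 uses only Lipschitz dependence and marginal probabilities, so it may be useful for other data-dependent active sets. The dependence of the constants on the dynamic range, and the complexity of the filter method of [18] from a cold start, remain open.

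## Appendix

### A.1. Construction of the function $\zeta$ in Lemma 2.2

Monotone transport to Gaussian convolutions is a known device; see [27]. Let $\nu$ be supported in $[-K,K]$, let $X\sim\nu$, and let $F(x):=\mathbb E\Phi((x-X)/\sigma)$. The function $\zeta:=F^{-1}\circ\Phi$ is smooth and odd, and it maps $N(0,1)$ to $\nu*N(0,\sigma^2)$. It satisfies $|\zeta(t)-\sigma t|\le K$.

Put $Y:=(\zeta(t)-X)/\sigma$ and $\Theta:=\Phi'/\Phi$. Then $\mathbb E\Phi(Y)=\Phi(t)$ and $|Y-t|\le2K/\sigma$. As $t\to-\infty$, we have $\Theta(t)=|t|+O(1)$, and therefore

$$\zeta'(t)=\frac{\sigma\,\Phi(t)\Theta(t)}{\mathbb E[\Phi(Y)\Theta(Y)]}=\sigma+O(1/|t|).$$

Furthermore, $F''(x)/F'(x)=-x/\sigma^2+O(1)$. It follows that

$$\frac{\zeta''(t)}{\zeta'(t)}=-t-\zeta'(t)\frac{F''(\zeta(t))}{F'(\zeta(t))}=O(1).$$

By oddness and continuity, $\zeta'$ and $\zeta''$ are bounded on $\mathbb R$. ∎

### A.2. Proof of Lemma 4.1

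For fixed $\varsigma,\epsilon\ge0$, the number $a$ decreases strictly and continuously from $1$ to $0$ as $\theta$ increases. On the range where $a\le\delta$, the expression $\theta(\delta-a)/(1-a)$ increases strictly from $0$ to $\infty$. Thus (4.1) has a unique solution $\theta=\theta(\varsigma,\epsilon)$, and this solution is continuous in $(\varsigma,\epsilon)$. With this choice, define the continuous function

$$\mathcal H(\varsigma,\epsilon):=\varsigma^2\big((\delta-a)^2+\delta(1-\delta)\big)-(1-\delta)\,\mathbb E\big(\eta(\omega_0+\varsigma Z_0)-\omega_0\big)^2 .$$

Clearly $\mathcal H(0,0)<0$.

Now let $\epsilon=0$ and $\varsigma\to\infty$. Since $a<\delta$, we have $\theta\to\infty$, and (4.1) gives $a\to\delta$. Hence $\theta/\varsigma\to t$, where $t>0$ satisfies $\mathbb P(|Z_0|>t)=\delta$. Integration by parts shows

$$\mathbb ES_t(Z_0)^2=\mathbb E[Z_0S_t(Z_0)]-t\,\mathbb E|S_t(Z_0)|=\delta-t\,\mathbb E|S_t(Z_0)|<\delta.$$

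Consequently, $\mathcal H(\varsigma_1,0)>0$ for some $\varsigma_1$. For all small $\epsilon$, the function $\mathcal H(\cdot,\epsilon)$ then has a zero $\varsigma\in(0,\varsigma_1)$. By compactness, $\theta$ is bounded, and (4.1) gives $\delta-a\ge c_1>0$.

The identity $\mathbb E\partial_zf=0$ is the definition of $a$. Since $\mathbb E[\varsigma Z_0\,(\eta(\omega_0+\varsigma Z_0)-\omega_0)]=a\varsigma^2$, we have

$$\mathbb Ef^2=\frac{1-\delta}{\delta(1-a)^2}\Big(\mathbb E\big(\eta(\omega_0+\varsigma Z_0)-\omega_0\big)^2-a^2\varsigma^2\Big).$$

This equals $\varsigma^2$ exactly when $\mathcal H=0$. Finally, $0\le\eta'\le1$ implies

$$\mathbb E(\partial_zf)^2\le\frac{1-\delta}{\delta(1-a)^2}\,a(1-a)\le\frac a\delta.\qquad∎$$
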